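# Sanity-Check Bounds for Cross-Validation Can Be Tight for Every Large-Margin Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Anthony and Holden bounded the amount by which holdout and cross-validation estimates can understate the error of a large-margin classifier. Their bounds are no better than those for resubstitution, and they asked whether an analysis of particular algorithms could do better. We show that, for general function classes, it cannot. For each $d$ and $\gamma$ we construct a class, of fat-shattering dimension at most $d+1$ at scale $\gamma/16$, on which *every* algorithm that fits its sample with margin $\gamma$ has, for some realisable distribution, a constant probability of an underestimate of order $(d/n)\ln(n/d)$. This holds whenever $n/d$ is large, for any number of folds, and it matches the resubstitution bound. If the number of folds is small compared with $d\ln(n/d)$, then with high probability the estimates miss almost all of the error. If it is small compared with $\sqrt d$, the same happens to every consistent algorithm for a binary class. The main constructions use secret sharing.

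**Keywords:** Cross-Validation, Holdout, Lower Bounds, Margins, Secret Sharing, PAC Learning

## 1 Introduction

Cross-validation is usually trusted more than the error on the training sample, yet the general guarantees for it are only 'sanity-check' bounds, which at best equal the guarantees for the training error. Anthony and Holden [1] proved such bounds for algorithms that fit their sample with margin $\gamma$. They traced the apparent looseness to the existential quantifiers in their proof: it covers all functions that fit the data, while an algorithm returns particular ones. They left open whether an analysis of those particular functions would give more.

An example of one badly behaved algorithm would not settle this, since a sensible algorithm might still admit a better bound. We therefore construct a class on which no $\gamma$-margin algorithm admits one. The difficulty is that the guarantee is one-sided. An algorithm could satisfy it by doing badly on purpose whenever a fold is missing. The class must therefore force every algorithm to have a large error on the full sample, while preventing it from having a large error on a slightly smaller one. We do this by hiding the positions of the possible mistakes in a secret, which the full sample determines and the smaller sample does not. The classes are built for this purpose, and better bounds for particular classes remain possible.

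Section 2 defines the estimates and Section 3 reviews earlier bounds. Section 4 states and discusses the results. The classes are described in Section 5 and the proofs are given in Section 6. Section 7 lists some remaining questions.

## 2 Error estimation

Let $\mathcal F$ be a class of functions from $X$ to $[-1,1]$, let $P$ be a distribution on $X\times\{-1,1\}$, and let $\gamma\in(0,1)$. The *error* of $h$ is
$$\mathrm{er}_P(h)=P\{(x,y):\mathrm{sgn}\,h(x)\ne y\}.$$
For a sample $\mathbf w$, let $\mathrm{er}^\gamma_{\mathbf w}(h)$ be the proportion of its examples with $yh(x)<\gamma$. We call $P$ *realisable* if some $h\in\mathcal F$ has $yh(x)\ge\gamma$ almost surely.

A *$\gamma$-margin algorithm* $L$ for $\mathcal F$ returns a function $h\in\mathcal F$ with $\mathrm{er}^\gamma_{\mathbf w}(h)=0$ whenever one exists. It may depend in any way on the length and order of $\mathbf w$. It may also use an independent random seed, which is included in all probabilities. If $\mathcal F$ takes only the values $\pm\gamma$, these are just the consistent algorithms.

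Let $\mathbf z$ consist of $n$ independent examples from $P$. Let $m\ge2$ divide $n$, and split $\mathbf z$ into folds $\mathbf z_1,\dots,\mathbf z_m$ of size $b=n/m$. Leave-one-out, $m=n$, is allowed. Write
$$h_0=L(\mathbf z),\qquad h_i=L(\mathbf z\setminus\mathbf z_i),\qquad e_i=\mathrm{er}^\gamma_{\mathbf z_i}(h_i)\quad(1\le i\le m).$$
The *holdout estimate* is $e_m$ and the *cross-validation estimate* is $\frac1m\sum_ie_i$. We treat both at once by setting
$$\mathrm{Est}=\max\Big\{e_m,\ \frac1m\sum_{i=1}^me_i\Big\}.$$

The ordinary estimates, which count only errors of sign, are at most $\mathrm{Est}$. The *adaptive* estimates of [1] replace $\gamma$ by the smallest training margin attained in the relevant runs. Our functions are bounded in absolute value by $\gamma$, so for a $\gamma$-margin algorithm that margin is exactly $\gamma$. Our lower bounds therefore apply to the ordinary, fixed-margin and adaptive estimates alike.

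The covering number $\mathcal N_\infty(\mathcal F,\alpha,j)$ is the least number such that, on any $j$ points, that many members of $\mathcal F$ suffice to approximate every member to within less than $\alpha$ at each point. The fat-shattering dimension $\mathrm{fat}_{\mathcal F}(\alpha)$ is the largest size of a set $S$ with thresholds $(\tau_x)_{x\in S}$ such that, for each $S'\subseteq S$, some $h\in\mathcal F$ is at least $\tau_x+\alpha$ on $S'$ and at most $\tau_x-\alpha$ on $S\setminus S'$.

Throughout, $d$ is a positive integer and
$$\ell=\ln(n/d),\qquad \epsilon=\frac{d\ell}{n}.$$

## 3 Previous related work

### 3.1 Upper bounds

Extending Holden's work on binary classes [9], Anthony and Holden proved the following, with variants for the holdout and adaptive estimates. The usual measurability conditions are assumed.

**Theorem 1 ([1, Theorem 7])** *Let $n>m\ge3$ and let $L$ be a $\gamma$-margin algorithm for $\mathcal F$. For realisable $P$, with probability at least $1-\delta$,*
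$$\mathrm{er}_P(h_0)<\frac1m\sum_ie_i+\max\left\{\sqrt{\frac{2m}n},\ \frac{2m}n\log_2\frac{2m}\delta+\frac{4m}n\log_2\mathcal N_\infty(\mathcal F,\gamma/2,n+b)\right\}.$$

The benchmark is the resubstitution bound, which makes no use of validation.

**Theorem 2 ([4, 16], as stated in [1, Section 5.3])** *With probability at least $1-\delta$, every $h\in\mathcal F$ with $\mathrm{er}^\gamma_{\mathbf z}(h)=0$ satisfies*
$$\mathrm{er}_P(h)<\frac4n\Big(\ln\frac4\delta+\ln\mathcal N_\infty(\mathcal F,\gamma/2,2n)\Big).$$

### 3.2 Lower bounds

Kearns and Ron [11] showed that leave-one-out bounds valid for all empirical error minimisers must depend on the VC dimension. Their lower bound uses a specially chosen algorithm. Nachum, Urbanke and Weinberger [13, 14] give lower bounds of order $\sqrt m/n$ on the mean squared error of cross-validation for empirical error minimisers. These bounds use noisy labels, measure deviations in both directions, and do not grow with the dimension. Gastpar, Nachum, Shafer and Weinberger [8] prove limits on two-sided error estimation in overparameterised settings. Linear functions over finite fields appear in [8, 13], and we use a relative of those examples when the folds are small.

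There are also classes on which every algorithm returning a member of the class has error of order $\epsilon$. See Bousquet, Hanneke, Moran and Zhivotovskiy [6], who adapt an argument of Daniely and Shalev-Shwartz [7], and, for worst-case consistent algorithms, Auer and Ortner [3]. Our Lemma 9 is a version of that argument. It does not by itself give an underestimate, because $h_1,\dots,h_m$ may be just as bad as $h_0$, in which case cross-validation reports the error.

## 4 Results

### 4.1 Main theorems

For each $d\ge1$ and $\gamma\in(0,1)$, Section 5 defines a class $\mathcal H$ on a countable domain, with values in $\{-\gamma,\,0.9\gamma,\,\gamma\}$. It has a subclass $\mathcal B$ with values in $\{-\gamma,\gamma\}$. Neither depends on $n$, $m$ or $\delta$. We shall see that
$$\mathrm{VCdim}(\mathrm{sgn}\,\mathcal H)\le d+1,\qquad \mathrm{fat}_{\mathcal H}(\gamma/16)\le d+1,\qquad \mathcal N_\infty(\mathcal H,\gamma/4,j)\le\Big(\frac{ej}{d+1}\Big)^{d+1}\tag{1}$$
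for $j\ge d+1$. These are the finest scales used in the bounds of [1].

**Theorem 3** *There is an absolute constant $c>0$ with the following property. Let $n\ge d/c$, let $m\ge2$ divide $n$, and let $e^{-n}\le\delta<c$. For every $\gamma$-margin algorithm for $\mathcal H$ there is a realisable $P$ such that, with probability greater than $\delta$,*
$$\mathrm{er}_P(h_0)\ \ge\ \mathrm{Est}+c\,\frac{d\ln(n/d)+\ln(1/\delta)}{n}.$$

This determines how far Theorem 1 can be improved for classes with polynomial covering numbers. Fix either the holdout or the cross-validation estimate. Let $\Delta(\mathcal F,L)$ be the infimum of those $\Delta\ge0$ such that, for every realisable $P$, the error of $h_0$ exceeds the estimate by more than $\Delta$ with probability at most $\delta$.

**Corollary 4** *Let $d\ge2$ and let $n,m,\delta$ be as in Theorem 3. Let $\mathcal F$ range over the classes with $\mathcal N_\infty(\mathcal F,\gamma/2,j)\le(ej/d)^d$ for all $j\ge d$, and let $L$ range over their $\gamma$-margin algorithms. Then, up to absolute constant factors,*
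$$\sup_{\mathcal F}\inf_L\Delta(\mathcal F,L)\ \asymp\ \sup_{\mathcal F}\sup_L\Delta(\mathcal F,L)\ \asymp\ \frac{d\ln(n/d)+\ln(1/\delta)}n .$$

Unless the folds are very numerous, the failure is nearly total and nearly certain.

**Theorem 5** *For every $\delta\in(0,1)$ there is $C=C(\delta)$ with the following property. Let $n\ge Cd$, let $m\ge2$ divide $n$, and suppose that either*

1. *$L$ is a $\gamma$-margin algorithm for $\mathcal H$ and $m\le d\ln(n/d)/C$, or*
2. *$L$ is a consistent algorithm for $\mathcal B$ and $m\le\sqrt d/C$.*

*Then there is a realisable $P$ such that, with probability at least $1-\delta$,*
$$\mathrm{Est}\le\delta\,\frac{d\ln(n/d)}n\qquad\text{and}\qquad\mathrm{er}_P(h_0)\ge(1-\delta)\,\frac{d\ln(n/d)}n.\tag{2}$$

The distributions above depend on $n$. For a fixed number of folds and large $d$, this dependence can be removed.

**Theorem 6** *For every $\delta\in(0,1)$ there is $C=C(\delta)$ such that, whenever $2\le m\le\sqrt d/C$, there is a two-valued class of VC dimension at most $d+1$ with the following property. For every consistent algorithm there is a single realisable $P$ such that, for infinitely many multiples $n$ of $m$, the event (2) has probability at least $1-\delta$.*

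### 4.2 Discussion

**What can be improved.** Theorem 2 already allows the factor $m$ and the square-root term to be dropped from a bound of the form in Theorem 1. Corollary 4 says that, for the classes it covers, only constants can be improved after that. This remains so even if one designs the algorithm and chooses the number of folds. Replacing "for all algorithms" by "for some algorithm" does not change the order of the best general bound.

The constant in (2) is also nearly optimal. For fixed $d$, the $\epsilon$-net bound of Komlós, Pach and Woeginger [12] gives every consistent function in a class of VC dimension $d+1$ an error of at most $(1+o(1))(d+1)\ln n/n$, with probability tending to one.

**Inflating the estimate.** In the ranges of Theorem 5, multiplying the estimate by a constant does not help, since $\delta$ can be made arbitrarily small.

**Error-stability.** It is suggested in [1] that error-stability might lead to better bounds. In the proof of Theorem 5 the expected error of each $h_i$ is a small fraction of $\epsilon$, while the error of $h_0$ is close to $\epsilon$. So, in those ranges, none of the algorithms considered is error-stable on a scale smaller than the resubstitution bound.

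## 5 The function classes

A *block* is a finite class of functions on a finite domain. In all our distributions the label is $+1$, and we omit it. (Multiplying all functions and labels by a fixed sign function would give any other labelling.)

### 5.1 Blocks with a shared secret

Fix a prime $q$, positive integers $N,M,k$, a non-zero vector $\sigma\in\mathbb F_q^N$, and a value $\beta\in\{-\gamma,0.9\gamma\}$. Put $D=M+k$, and call the elements of $[D]=\{1,\dots,D\}$ *locations*.

A *record* is a sequence $r=(r_1,\dots,r_N)$ of vectors in $\mathbb F_q^D$. For $a\in\mathbb F_q^N$, the vector $a\cdot r=\sum_ja_jr_j$ is a *share* of $r$. The *secret* is $s_r=\sigma\cdot r$. We regard it as a function from $[D]$ to $\mathbb F_q$ and set $s_r(0)=0$.

A *type* is a pair $(T,u)$ with $T\subseteq\mathbb F_q^N$ and $u\in\{0\}\cup[D]$. Each block has a set of permitted types. Its domain consists of the points
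$$x_r(T,u)=\big(T,\ (a\cdot r)_{a\in T},\ u,\ s_r(u)\big)$$
for all records and all permitted types. We say that this point *displays* the vectors in $T$.

There is a function $h_{r,U}$ for each record $r$ and each set $U$ of $k$ locations:
$$h_{r,U}(T,\varphi,u,v)=\begin{cases}-\gamma&\text{if }u\in U\text{ and }v=s_r(u)\quad\text{(a trap)},\\ \ \ \beta&\text{otherwise, if }\varphi\ne(a\cdot r)_{a\in T}\quad\text{(a mismatch)},\\ \ \ \gamma&\text{otherwise.}\end{cases}$$

To draw from the distribution $P_{r,U}$, first draw $T$ and a bit from a joint law that does not depend on $(r,U)$. Let $\pi$ be the probability that the bit is $1$. If it is $1$, choose $u$ uniformly from $[D]\setminus U$; otherwise put $u=0$. Output $x_r(T,u)$. The function $h_{r,U}$ equals $\gamma$ on the support, so $P_{r,U}$ is realisable.

A sample is *complete* if its displayed vectors span $\mathbb F_q^N$. It is *blind* if their span does not contain $\sigma$. A complete sample forces the algorithm to use the true record, and then most of its traps lie in the support of the distribution. With a blind sample the algorithm is unlikely to place a trap in the support, even if it tries.

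### 5.2 The classes $\mathcal H$ and $\mathcal B$

We use four kinds of block. The first two are of the form just described. They use, respectively, the additive sharing scheme of Ito, Saito and Nishizeki [10] and Shamir's threshold scheme [15].

1. *Additive blocks.* Here $k=d$, $\beta=0.9\gamma$ and $\sigma=(1,\dots,1)$. The permitted types are those in which $T$ is a subset of the standard basis and $u\in[D]$.

2. *Polynomial blocks.* Here $N+k=d$, $\beta=-\gamma$ and $\sigma=(1,0,\dots,0)$. The domain contains *share points*, of type $(\{(1,\alpha,\dots,\alpha^{N-1})\},0)$ with $\alpha\in\mathbb F_q\setminus\{0\}$; *location points*, of type $(\emptyset,u)$ with $u\in[D]$; and one *dummy point*, of type $(\emptyset,0)$.

3. *Linear blocks.* For a prime $q$ and a non-empty set $W\subseteq\mathbb F_q^d$, the domain is $\mathbb F_q^d\times\mathbb F_q$. For $w\in W$, the function $f_w(a,v)$ equals $-\gamma$ if $v=a\cdot w$, and $\gamma$ otherwise.

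4. *The pair block.* The domain is $\{0,1,2\}$. There are two functions, equal to $-\gamma$ at $1$ and at $2$ respectively, and to $\gamma$ elsewhere.

Let $X$ be the disjoint union of the domains of all these blocks, over all choices of their parameters. Extend each function by $-\gamma$ outside its own block. The resulting class is $\mathcal H$, and $\mathcal B$ consists of the functions from the last three kinds of block.

On a non-empty realisable sample from one block, a $\gamma$-margin algorithm must return a function of that block. We can therefore study each block separately.

## 6 Proofs

### 6.1 Bounding the dimensions

**Lemma 7** *The signs of the functions in any one block form a class of VC dimension at most $d$. Moreover, (1) holds.*

**Proof** In an additive block the sign depends only on $(u,v)$, and each function is negative on only $d$ such pairs.

In a polynomial block, a shattered set omits the dummy point and, for the same reason as above, contains at most $k$ location points. Suppose it contains $N+1$ share points. Some function is positive on all of them, so they come from one record and have distinct values of $\alpha$. By Vandermonde's determinant, a function positive on $N$ of them has that record, and so is positive on the last. This is a contradiction. The dimension is thus at most $k+N=d$.

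In a linear block, suppose that points $(a_j,v_j)$, $1\le j\le d+1$, are shattered. Then the equations $a_j\cdot w=v_j$ have a common solution. Some $a_j$ is a linear combination of the others, so its equation follows from theirs. This again contradicts shattering. The pair block has dimension $1$.

Now let $S$ be shattered by $\mathrm{sgn}\,\mathcal H$. Some function is positive throughout $S$, so $S$ lies in one block. For $x\in S$, the functions positive at $x$ belong to that block and shatter $S\setminus\{x\}$. Hence $|S|\le d+1$.

Finally, two values of the same sign differ by at most $\gamma/10$. A set shattered at scale $\gamma/16$ is therefore shattered by $\mathrm{sgn}\,\mathcal H$. Also, one representative of each sign pattern gives a $\gamma/4$-cover, whose size is bounded by Sauer's lemma. □

### 6.2 Blind samples and complete samples

In Sections 6.2 and 6.3, the pair $(r,U)$ is drawn uniformly at random and $P=P_{r,U}$. Probabilities and expectations include this choice. The arguments apply even if the $m+1$ runs use different $\gamma$-margin algorithms with a common seed.

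**Lemma 8** *Let $\rho_i$ be the probability that a fresh example is a mismatch for $h_i$. Then*
$$\mathbb E\,e_i\le\frac{\pi k}M\Big(\Pr(\mathbf z\setminus\mathbf z_i\text{ is not blind})+\frac1q\Big)+\rho_i .$$

**Proof** Write $h_i=h_{r',U'}$. Given $(r,U)$, the fold $\mathbf z_i$ is independent of $h_i$. It therefore suffices to bound the expected mass of the traps of $h_i$. This mass is
$$\frac\pi M\,\big|\{u\in U'\setminus U: s_{r'}(u)=s_r(u)\}\big|\le\frac{\pi k}M .$$

Condition on $U$, the seed, and a blind sample $\mathbf z\setminus\mathbf z_i$. This fixes $(r',U')$. We show that each $u\in U'$ satisfies $s_{r'}(u)=s_r(u)$ with probability at most $1/q$. If $u$ occurs in the sample, equality is impossible, since $h_i$ would have a trap on a training example.

Suppose that $u$ does not occur. The types are independent of $r$, so $r$ is conditionally uniform on the records that agree with the sample. By blindness there is $\xi\in\mathbb F_q^N$ with $\sigma\cdot\xi=1$ and $a\cdot\xi=0$ for every displayed $a$. Add $\xi_j$ to coordinate $u$ of $r_j$, for each $j$. This permutes the records that agree with the sample, and it increases $s_r(u)$ by $1$. Since $q$ is prime, $s_r(u)$ is conditionally uniform on $\mathbb F_q$. □

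From now on we take
$$\lambda=\ln\frac{\pi n}k,\qquad M=\Big\lceil\frac{\pi n}{\lambda-2\ln\lambda}\Big\rceil+1,\tag{3}$$
where $\lambda\ge1$. Then $M\ge\pi n/\lambda$, so $\pi k/M\le k\lambda/n$.

**Lemma 9** *There is a function $\psi$, independent of all other parameters, with $\psi(\lambda)\to0$ as $\lambda\to\infty$, such that*
$$\Pr\Big(\mathrm{er}_P(h_0)<(1-\psi(\lambda))\frac{k\lambda}n\Big)\le\Pr(\mathbf z\text{ is not complete})+\psi(\lambda).$$

**Proof** Let $V$ be the set of locations that do not occur in $\mathbf z$. It contains $U$. Put $Y=|V|-k$. By (3),
$$\mathbb EY=M(1-\pi/M)^n\ge M\exp\Big(-\frac{\pi n}{M-1}\Big)\ge\frac{\pi n}\lambda\,\lambda^2e^{-\lambda}=k\lambda .$$
The events that two given locations outside $U$ are absent are negatively correlated, since $(1-2\pi/M)^n\le(1-\pi/M)^{2n}$. So $\mathrm{Var}\,Y\le\mathbb EY$, and Chebyshev's inequality gives $\Pr(Y<k\lambda/2)\le4/\lambda$.

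Condition on $r$, the seed, and a complete $\mathbf z$ with $Y\ge k\lambda/2$. The function $h_0$ has no mismatch on $\mathbf z$, so its record is $r$. It has no trap on $\mathbf z$, so $h_0=h_{r,U'}$ with $U'\subseteq V$.

All $k$-subsets of $V$ give $\mathbf z$ the same likelihood, so $U$ is conditionally uniform among them. Hence
$$\mathbb E|U\cap U'|=k^2/|V|\le2k/\lambda .$$
By Markov's inequality, except with conditional probability $2/\sqrt\lambda$,
$$\mathrm{er}_P(h_0)=\frac\pi M|U'\setminus U|\ge\big(1-\lambda^{-1/2}\big)\frac{\pi k}M .$$
Finally, (3) and $\pi n\ge e^\lambda$ give
$$\frac{\pi k}M\ge\frac{k\lambda}n\Big(\frac{\lambda}{\lambda-2\ln\lambda}+2\lambda e^{-\lambda}\Big)^{-1},$$
and the last factor tends to $1$. □

### 6.3 Placing the threshold

We now arrange that $\mathbf z$ is usually complete while $\mathbf z\setminus\mathbf z_i$ is usually blind. We must also keep mismatches rare, because the margin-based estimates count them.

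**Lemma 10** *For each $\delta\in(0,1)$ there is $C$ such that, if $n\ge Cd$ and $m\le d\ell/C$, then for a suitable additive block and law of types, (2) has probability at least $1-\delta$ for every $\gamma$-margin algorithm.*

**Proof** Let $t\ge2$ be an integer. Take $\pi=1$, so that $\lambda=\ell$ and $k\lambda/n=\epsilon$. Take a prime $q\ge e^t$, and define $N$ and $\eta$ by
$$N=t^{2m-1},\qquad(1-\eta)^b=t^{-2}.$$
Then $\eta\le(2\ln t)/b$. Let $T$ contain each basis vector independently with probability $\eta$.

The sample $\mathbf z$ is complete unless some basis vector is never displayed. Thus
$$\Pr(\mathbf z\text{ is not complete})\le Nt^{-2m}=1/t.$$
The sample $\mathbf z\setminus\mathbf z_i$ is blind as soon as it omits one basis vector. Thus
$$\Pr(\mathbf z\setminus\mathbf z_i\text{ is not blind})=\big(1-t^{-(2m-2)}\big)^N\le e^{-t}.$$

The record of $h_i$ agrees with $r$ in every component displayed in $\mathbf z\setminus\mathbf z_i$. A fresh example can therefore be a mismatch only if it displays an omitted basis vector. It follows that
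$$\rho_i\le Nt^{-(2m-2)}\eta\le 2t\ln t\cdot\frac mn\le\frac{2t\ln t}C\,\epsilon .$$
Bounding the maximum in $\mathrm{Est}$ by a sum, Lemma 8 and Markov's inequality give
$$\Pr(\mathrm{Est}>\delta\epsilon)\le\frac4\delta\Big(e^{-t}+\frac{t\ln t}C\Big).$$
By Lemma 9, $\mathrm{er}_P(h_0)\ge(1-\psi(\ell))\epsilon$ except with probability $1/t+\psi(\ell)$. Since $\ell\ge\ln C$, the result follows on choosing first $t$ and then $C$ large in terms of $\delta$. □

**Lemma 11** *For each $\delta\in(0,1)$ there is $C$ with the following property. Let $m\le\sqrt d/C$, $0<\pi\le1/2$ and $\ell\ge C\ln(1/\pi)$. Then for a suitable polynomial block and law of types, (2) has probability at least $1-\delta$ for every consistent algorithm. The points other than the dummy point have total mass at most $2\pi$, and this mass does not depend on $(r,U)$.*

**Proof** Take $N=\lceil\delta d/4\rceil$, $k=d-N$, and a prime $q\ge Cn^2+1$. Since $d\ge4C^2$, for large $C$ we have $N\le\delta d/2$. Hence
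$$(1-\delta/2)d\le k\le d,\qquad(1-1/C)\ell\le\lambda\le\ell,\qquad\ell\ge C\ln2.$$
Put $\eta=N/(n-b/2)$. Then $\eta\le d/n=e^{-\ell}\le\pi$. An example is a share point with probability $\eta$, with $\alpha$ uniform. It is a location point with probability $\pi$, and is otherwise the dummy point.

The numbers of share points in $\mathbf z$ and in $\mathbf z\setminus\mathbf z_i$ are binomial, with respective means
$$N+\frac N{2m-1}\qquad\text{and}\qquad N-\frac N{2m-1},$$
and variances at most $2N$. By Chebyshev's inequality, the first is less than $N$ with probability at most $8m^2/N\le32/(\delta C^2)$. The same bound holds for the probability that the second is at least $N$. The probability that some value of $\alpha$ is repeated is at most $n^2/(q-1)\le1/C$.

By Vandermonde's determinant, $N$ distinct values of $\alpha$ make a sample complete. Fewer than $N$ leave it blind, because $\sigma$ is the vector corresponding to $\alpha=0$.

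Only share points can be mismatches, so $\rho_i\le\eta\le\epsilon/\ell$. Lemma 8 gives
$$\mathbb E\,\mathrm{Est}\le2\epsilon\Big(\frac{32}{\delta C^2}+\frac1C+\frac1\ell\Big).$$
Lemma 9 gives
$$\mathrm{er}_P(h_0)\ge(1-\psi(\lambda))(1-\delta/2)(1-1/C)\,\epsilon,$$
except with probability $32/(\delta C^2)+1/C+\psi(\lambda)$. Apply Markov's inequality to $\mathrm{Est}$ and take $C$ large. □

### 6.4 Using many folds

When the folds are very small, removing one seldom changes the set of consistent functions. A different argument then applies. In a linear block, let $P_w$ be uniform on $\{(a,v):v\ne a\cdot w\}$. This distribution is realised by $f_w$.

**Lemma 12** *For each $K\ge1$ there is $C$ with the following property. If $n\ge Cd$ and $m\ge d\ell/K$, there is a linear block such that, for $w$ uniform on $W$, $P=P_w$ and every consistent algorithm,*
$$\Pr\big(\mathrm{er}_P(h_0)\ge\mathrm{Est}+\epsilon/8\big)\ge e^{-K}/256 .$$

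**Proof** By Bertrand's postulate there is a prime $q$ such that $p=1/q$ lies in $[\epsilon/4,\epsilon/2]$. Put
$$\theta=(1-p)^n,\qquad\mu=e^{-K}/64,\qquad J=\lceil\mu/\theta\rceil .$$
For large $C$ we have $\theta\le e^{-\ell/4}\le\mu$, so $\mu\le J\theta\le2\mu$. We also have
$$\ln(1/\theta)\le\frac n{q-1}\le\tfrac23d\ell\le d(\ell-\ln\ell)\le d\ln q.$$
Thus $J+1\le3\mu/\theta\le q^d$, and we may choose $W$ of size $J+1$. Since $bp\le K/2$, we have $(1-p)^{-b}\le e^K$.

Fix $w$. Under $P_w$ the vector $a$ is uniform, and $v-a\cdot w$ is an independent uniform non-zero element. For $w'\ne w$, the function $f_{w'}$ errs exactly when
$$a\cdot(w'-w)=v-a\cdot w,$$
which has probability $p$. Let $w''$ be a third element of $W$. The error events of $f_{w'}$ and $f_{w''}$ are independent if $w'-w$ and $w''-w$ are linearly independent, and disjoint otherwise.

Let $A_{w'}$ be the event that $f_{w'}$ is consistent with $\mathbf z$. It has probability $\theta$. Given $A_{w'}$, the examples are still independent, and each $f_{w''}$ with $w''\notin\{w,w'\}$ errs on each example with probability $p$ or $p/(1-p)$. Both values lie in $[p,2p]$.

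Let $F_i$ be the proportion of $\mathbf z_i$ misclassified by at least one function consistent with $\mathbf z\setminus\mathbf z_i$. Put $F=\max\{F_m,\frac1m\sum_iF_i\}$. Then $F$ depends only on $\mathbf z$, and $\mathrm{Est}\le F$. A union bound over $w''$ gives
$$\mathbb E(F_i\mid A_{w'})\le J(1-p)^{n-b}\,2p\le4\mu e^Kp=p/16 .$$
Hence $\Pr(F>p/2\mid A_{w'})\le1/4$. Given $A_{w'}$, the probability that a third function is consistent with $\mathbf z$ is at most $J\theta\le1/4$.

Let $G$ be the event that exactly two functions are consistent with $\mathbf z$ and $F\le p/2$. Summing over the $J$ disjoint possibilities for $w'$ gives $\Pr(G)\ge J\theta/2\ge\mu/2$, for every $w$.

Now let $w$ be uniform. Given $\mathbf z\in G$ and the seed, the two consistent functions are equally likely to be $f_w$. With conditional probability $1/2$ the algorithm returns the wrong one, and then
$$\mathrm{er}_P(h_0)-\mathrm{Est}\ge p-p/2\ge\epsilon/8 .\qquad\square$$

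### 6.5 Proof of the main theorems

Each of Lemmas 10–12 gives a lower bound on a probability averaged over $P$. For any given algorithm, the same bound therefore holds for at least one $P$.

**Proof of Theorem 5** Part 1 follows from Lemma 10. Part 2 follows from Lemma 11 with $\pi=1/2$, after replacing $C$ by $2^C$. □

**Proof of Theorem 3** Let $K\ge1$ be a constant for which Lemma 10 holds with $\delta=1/4$. If $m\le d\ell/K$, apply that lemma; otherwise apply Lemma 12. In either case, provided $n/d$ exceeds an absolute constant, some realisable $P$ gives $\mathrm{er}_P(h_0)\ge\mathrm{Est}+\epsilon/8$ with probability at least $e^{-K}/256$. For small enough $c$, this proves the theorem when $\ln(1/\delta)\le d\ell$.

Suppose instead that $\ln(1/\delta)>d\ell$. We may assume $\delta\le1/9$. Define $p$ by $(1-p)^n=3\delta$. Since $\delta\ge e^{-n}$,
$$p\ge\frac{\ln(1/(3\delta))}{2n}\ge\frac{\ln(1/\delta)}{4n}\ge\frac{d\ell+\ln(1/\delta)}{8n}.$$
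In the pair block, put mass $1-p$ on $0$ and mass $p$ on one of $1$ and $2$, chosen at random. With probability $3\delta$ the sample contains only the point $0$. In that case $\mathrm{Est}=0$, and $h_0$ has error $p$ with conditional probability $1/2$. The required underestimate thus has probability at least $3\delta/2$. □

**Proof of Corollary 4** The upper bound follows from Theorem 2, since the estimates are non-negative. The lower bound follows from (1) and Theorem 3, with $d-1$ in place of $d$. □

To obtain Theorem 6 we arrange blocks in a tree and apply Fatou's lemma, a method familiar from lower bounds for individual learning curves [2, 5].

**Proof of Theorem 6** Put $\delta'=\delta/7$, and let $C$ be given by Lemma 11 for $\delta'$. Start with $\pi_1=1/8$. Given $\pi_j$, choose a multiple $n_j$ of $m$, larger than all earlier choices, such that
$$\ln(n_j/d)\ge C\ln(1/\pi_j),\qquad m(1-\pi_j)^{n_j/m}\le\delta'.$$
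Then put $\pi_{j+1}=\min\{\pi_j/2,\ \delta'/n_j\}$. Let $\mathcal B_j$ be the block that Lemma 11 provides for $n_j$ and $\pi_j$. We write $g_j$ for a parameter $(r,U)$ of $\mathcal B_j$, and $h_{g_j}$ and $P_{g_j}$ for the corresponding function and distribution.

*The class.* The domain consists of a point $*$ and, for each $j$, the *level-$j$ points* $(g'_1,\dots,g'_{j-1},x)$, where $x$ is a non-dummy point of $\mathcal B_j$. For each infinite sequence $g=(g_1,g_2,\dots)$, define $h_g(*)=\gamma$ and
$$h_g(g'_1,\dots,g'_{j-1},x)=\begin{cases}h_{g_j}(x)&\text{if }g'_i=g_i\text{ for all }i<j,\\-\gamma&\text{otherwise.}\end{cases}$$

Let $S$ be a non-empty shattered set. It does not contain $*$. Let $x\in S$ have the greatest level, say $j$. The functions positive at $x$ shatter $S\setminus\{x\}$ and share their first $j-1$ parameters. They therefore agree on all lower levels, and on all level-$j$ points with a different prefix from that of $x$. So $S\setminus\{x\}$ lies in one copy of $\mathcal B_j$, and $|S|\le d+1$ by Lemma 7.

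*The distributions.* Let $P_g$ give mass $P_{g_j}(x)$ to each point $(g_1,\dots,g_{j-1},x)$, and the remaining mass to $*$. This is possible because $\sum_j2\pi_j\le1/2$. The distribution is realised by $h_g$. Choose the $g_j$ independently and uniformly.

Fix $j$, take $n=n_j$, and condition on $g_1,\dots,g_{j-1}$. Let $P'$ be obtained from $P_g$ by moving to $*$ the mass of all levels above $j$. That mass is at most $4\pi_{j+1}$. Samples from $P_g$ and $P'$ can thus be coupled to agree except with probability $4\delta'$.

A sample from $P'$ can be generated from a sample from $P_{g_j}$. Attach the known prefix to each non-dummy point. Replace each dummy point by an independent draw from $P'$ conditioned to lie outside level $j$. The law of these draws does not depend on $g_j$, so we may include one for each sample position in the common seed. Running $L$ on the resulting samples, and retaining the $j$th parameter of each output, gives $m+1$ consistent algorithms for $\mathcal B_j$. Lemma 11 applies to them.

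Except with probability $\delta'$, every fold contains a level-$j$ point. Then all $m+1$ outputs of $L$ have the correct first $j-1$ parameters, and so equal $\gamma$ on the support of $P'$ outside level $j$. The estimates for $L$ then equal those for the block algorithms. The $P_g$-error of its full-sample output is at least the corresponding error in the block.

Let $\phi_j(g)$ be the probability that (2) fails under $P_g$ at sample size $n_j$. We have shown that $\mathbb E\,\phi_j(g)\le4\delta'+\delta'+\delta'$. By Fatou's lemma,
$$\mathbb E\,\liminf_j\phi_j(g)\le6\delta'<\delta .$$
Hence some $g$ has $\phi_j(g)<\delta$ for infinitely many $j$. □

## 7 Conclusions and further work

For general classes with polynomial covering numbers, the sanity-check order is the correct one for the holdout and cross-validation estimates of [1], including their adaptive forms. On the class $\mathcal H$, no choice of $\gamma$-margin algorithm or number of folds improves on resubstitution by more than a constant factor. Better distribution-free bounds must therefore use further structure of the class, or concern algorithms that are not obliged to fit the whole sample with margin $\gamma$ from within the class.

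One range remains open for two-valued classes. Our arguments cover $m$ small compared with $\sqrt d$, and $m$ at least a constant multiple of $d\ln(n/d)$. Between these ranges we use the third value $0.9\gamma$, which lets the margin condition enforce a large sharing scheme without increasing the dimension. We do not know whether this is necessary. It would also be interesting to know whether a comparable obstruction, affecting every algorithm, occurs in a familiar class such as the bounded-weight networks considered in [1].
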